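# The Boundary of Lifted Inference: A Dichotomy for Sets of Plain Conjunctive and Disjunctive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference aims to compute the partition function of a first-order model in time polynomial in its domain sizes. We determine which sets of *plain* features allow this. A plain feature is a conjunction or disjunction of literals with no constants, no equality, and no variable repeated inside an atom. Negation, self-joins, and any arity are allowed. We give a decidable syntactic condition, called an obstruction. If a finite set of plain features has no obstruction, then every model built from copies of its features, over any sub-domains, can be evaluated in polynomial time. If it has one, then some fixed model of this kind is #P₁-hard when the weights are part of the input. For typed models, in which the variables of each feature have different sorts, the same condition classifies each individual model.

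## 1 Introduction

A Markov logic network (MLN) [1] describes a large graphical model by a few weighted first-order formulas, called features. Lifted inference [2, 3, 4] uses the symmetry of this description to compute the partition function in time polynomial in the number of objects. This works for some features and apparently not for others, and a modeler would like to know which ones are safe.

Jha, Gogate, Meliou and Suciu [5] proposed to answer this question from the formulas alone. They replaced the weights by indeterminates, which turns an MLN into a *counting program* and its partition function into a *generating function*. They gave six rules for computing this function. They left open whether the rules are complete, and what happens to features such as transitivity, on which the rules fail.

Many tractable classes have been found since. They include two-variable logic [6, 7], several extensions of it [8, 9, 10, 13], and Boolean γ-acyclic queries [11]. The lower bounds we know concern entire logics or sentences designed to encode a computation [11, 12, 13]. Dichotomies are known for probabilistic databases [14, 15], but their hardness proofs put an arbitrary graph into the input. Here the input consists only of a fixed number of domain sizes and weights.

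| Features (one domain per variable) | Generating function |
|---|---|
| R(X,Y,Z,U) ∧ S(X,Y) ∧ T(Y,Z) ∧ W(U,V) | polynomial time |
| R(X,Y) ∧ S(Y,Z) ∧ T(Z,U) | #P₁-hard |
| R(X,Y) ∧ A(X,U), and R(X,Y) ∧ B(Y,V) | #P₁-hard |
| S(X,Y) ∧ R(X,Y,Z) ∧ B(Z,V), and S(X,Y) ∧ R(X,Y,Z) ∧ A(X,U) | #P₁-hard |
| S(X,Y) ∧ R(X,Y,Z) ∧ B(Z,V), and ¬S(X,Y) ∧ R(X,Y,Z) ∧ A(X,U) | polynomial time |

Table 1: Some consequences of the dichotomy.

In this paper, we classify all finite sets of plain features: conjunctions and disjunctions of literals without constants, equality, or repeated variables inside an atom. If the set has no *obstruction*, two rules evaluate every program built from it in polynomial time (Theorem 4.4). If it has an obstruction, the generating function of some fixed program built from it is #P₁-hard (Theorem 5.5). That program uses several copies of the features, over different sub-domains. For typed programs no copies are needed (Theorem 5.6).

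Table 1 shows that the boundary differs from the familiar ones. None of the six rules of [5] applies to the first row, so those rules are incomplete. The second row is γ-acyclic, yet it is hard as a weighted feature. The last two rows differ in a single sign.

Several of our tools have precedents. Obstructions are modeled on the inversions of Dalvi and Suciu [14], with pairs of variables in place of single variables. Our first rule extends counting elimination [3, 4] and the Dirichlet convolution of [5], and uses a Fourier transform as in [16]. Our second rule extends group inversion [7]. The lower bound uses interpolation [17], tilings as in [13], the inequality behind the Gale–Ryser theorem [18], and a fixed-point congruence familiar from modular counting [19].

Counting 0/1 matrices with given margins was recently shown to be #P-complete in unary [20]. There the input lists every margin. We can prescribe only a constant number of moments, and the main step of our lower bound shows that this suffices to force all the margins.

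## 2 Preliminaries

An *atom* is a predicate symbol applied to a tuple of variables or constants, and a *literal* is an atom or its negation. A *plain feature* is a conjunction or disjunction of literals in which the arguments of each atom are distinct variables. There is no equality predicate. A predicate may occur several times in a feature, with either sign. From now on all features are plain.

A *grounding* maps the variables of a feature to objects, not necessarily distinct. A *world* $\omega$ assigns a truth value to every ground atom, and $N(f,\omega)$ is the number of groundings of $f$ that are true in $\omega$.

Since $N(f,\omega)+N(\neg f,\omega)$ does not depend on $\omega$, we replace each disjunction by its negation. We also discard unsatisfiable conjunctions. **Every feature is therefore a satisfiable conjunction**, and signs refer to this form.

The class #P₁ consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine on a unary input. It has a complete function under polynomial-time Turing reductions [17, 11], which are the reductions we use. If #P₁ ⊆ FP, then E = NE (see [13]).

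## 3 Problem Statement

Let $\Gamma$ be a finite set of features. A *counting program over* $\Gamma$ is a finite list $P=(f_i,\alpha_i)_i$, where each $f_i$ is a copy of a feature in $\Gamma$ and has its own indeterminate $\alpha_i$. Each variable of each copy is assigned a *sort*, over which it ranges. Sorts are pairwise disjoint finite sets, and several variables may have the same sort. Overlapping domains reduce to this case by splitting them. We write $D$ for the union of the sorts. The *generating function* is

$$F_P(\bar\alpha)=\mathbb E_\omega\prod_i\alpha_i^{N(f_i,\omega)},$$

where $\omega$ is uniformly random. It differs from the sum used in [5] by a known power of two.

For fixed $P$, the problem $\mathrm{GF}(P)$ is to compute the coefficients of $F_P$, given the sizes of the sorts in unary. By interpolation, this is equivalent to evaluating $F_P$ at weights given in the input.

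An *instance* of a feature replaces its variables by *distinct* constants from an infinite pool. Sorts play no role in instances. Let $X$ be a set of constants, and call two instances adjacent if they share an atom that contains all of $X$, regardless of its sign. A finite family of instances is *$X$-connected* if every member mentions all of $X$ and this adjacency graph is connected.

**Definition 3.1** *Let $x,x'$ be distinct constants. A **fork** from $x$ to $x'$ is an $\{x,x',y\}$-connected family, for some third constant $y$, in which*

1. *some atom contains $x$ and $y$ but not $x'$, and*
2. *some atom contains $x$ and $x'$ but not $y$.*

*These two atoms are its **witnesses**. An **obstruction** is an $\{x,x'\}$-connected family that includes a fork from $x$ to $x'$ and a fork from $x'$ to $x$, and in which every atom that occurs with both signs contains both $x$ and $x'$.*

For example, the single instance $R(y,x)\wedge S(x,x')\wedge T(x',z)$ is an obstruction.

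An instance with only one atom can be deleted from any obstruction. It supplies no witness, and its neighbors are adjacent to each other.

**Proposition 3.2** *It is decidable whether the features of $\Gamma$ have an obstruction.*

*Proof.* It suffices to look for a walk in which consecutive instances are adjacent and the two forks form an initial and a final segment. If a constant disappears from the walk and later returns, give it a new name. This preserves all the requirements. Now an atom can recur only while all its constants remain present. So a search needs to remember only the current instance, its progress through the forks, and the signs seen so far on atoms over the current constants. Up to renaming there are finitely many such states. ∎

## 4 Computing the Generating Function

Fix a program $P$ over a set with no obstruction, and let $v$ bound the number of variables in a feature. We evaluate $F_P$ at an arbitrary point modulo a prime $p>|D|^v+2$, in time polynomial in $p$. Interpolation and Chinese remaindering then give the coefficients. The computation takes place in a finite field $\mathbb F$ of characteristic $p$, which we enlarge a constant number of times, each time by a constant degree.

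### 4.1 Factors and Registers

The intermediate objects are more general than programs. In addition to Boolean predicates we allow *registers*. These are predicates whose values lie in a set of polynomial size not divisible by $p$. No atom repeats a variable.

A *factor* $\Phi=(V,\varphi,\Theta,H,w)$ consists of:

- a set $V$ of sorted variables;
- a satisfiable conjunction $\varphi$ of Boolean literals over $V$;
- a set $\Theta$ of register atoms over $V$;
- a group $H$ of sort-preserving permutations of $V$ that preserve $\varphi$ and $\Theta$;
- a table $w$ from the values of $\Theta$ to $\mathbb F$.

The value of $\Phi$ is the product of $w(\Theta(\bar a))$ over all groundings $\bar a$ that satisfy $\varphi$ and are *fixed* by $H$, meaning that $\bar a\circ h=\bar a$ for all $h\in H$.

A *model* is a finite list of factors. Its value is the average, in $\mathbb F$, of the product of its factors over all values of the ground atoms. A program is a model with no registers and with trivial groups.

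Whenever some variables of a factor occur in no atom, we delete them and raise $w$ to the number of their $H$-fixed groundings. A factor is *guarded* if $V$ is empty or some atom contains all of $V$.

Definition 3.1 applies to instances of factors, with register atoms treated as atoms without a sign. We add one more kind of fork from $x$ to $x'$: a single instance that mentions both constants and has a register atom containing $x$ but not $x'$. A model is *safe* if it has no obstruction in this sense.

The initial model is safe. Deleting unused variables preserves safety, since any instance can be extended by new constants.

### 4.2 The Algorithm

Our first rule makes all factors guarded. Given an unguarded factor, consider the inclusion-maximal sets among the variable sets of its atoms. There are at least two. Let $K$ be their intersection. Join two variables of $V\setminus K$ if they occur in a common atom, and call the connected components of this graph the *branches*.

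**Lemma 4.1** *In a safe model, an unguarded factor has at least two branches, and some $H$-orbit of branches meets no register atom.*

*Proof.* Let $at(X)$ be the collection of maximal sets that contain $X$. Suppose $at(X)$ and $at(X')$ intersect and are incomparable. Then there are maximal sets $A,B,R$ that meet $\{X,X'\}$ in $\{X\}$, $\{X'\}$ and $\{X,X'\}$, respectively. A variable of $A\setminus R$ and a variable of $B\setminus R$ give forks in both directions within one instance, which contradicts safety. So any two such collections are nested or disjoint.

Choose $X\notin K$ with $at(X)$ maximal. By induction along paths, every $X'$ in its branch has $at(X')\subseteq at(X)$. Some maximal set omits $X$. It properly contains $K$, so it meets a second branch.

The variable sets of the register atoms form a chain, since two incomparable sets would give forks of the new kind in both directions. The largest set in the chain is $H$-invariant and meets at most one branch, which is then $H$-invariant too. The orbit of any other branch has the required property. ∎

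Let $C$ be a branch in such an orbit, $\bar C$ the union of the orbit, and $H_C$ the stabilizer of $C$. Order $K$ as a tuple, and let $q=|\mathbb F|$.

**Rule S (Splitting Rule)** *Introduce a register $\theta$ of arity $|K|$, with values $(\mu,\lambda)\in\{0,\dots,q-2\}\times\mathbb F^*$. Let $\Theta'=\{\theta(hK):h\in H\}$. Replace $\Phi$ by the following factors, in which $(\mu,\lambda)$ is the value of $\theta(K)$.*

| | Variables | Literals | Registers | Group | Table |
|---|---|---|---|---|---|
| $\Phi_1$ | $V\setminus\bar C$ | those of $\varphi$ on these variables | $\Theta\cup\Theta'$ | $H$ | $w^\mu$ |
| $\Phi_2$ | $K\cup C$ | those of $\varphi$ on these variables | $\Theta'$ | $H_C$ | $\lambda$ |
| $\Phi_3$ | $K$ | none | $\theta(K)$ | trivial | $(q-1)\lambda^{-\mu}$ |

**Lemma 4.2** *Rule S preserves the value and the safety of a model.*

*Proof.* For a grounding $\bar b$ of $K$, let $c(\bar b)$ count its extensions to $K\cup C$ that are fixed by $H_C$ and satisfy the literals of $\Phi_2$. If $\bar b$ is fixed by $H$, each of these extends uniquely to an $H$-fixed grounding of $K\cup\bar C$. By symmetry, this grounding satisfies all the literals on those variables. Hence the value of $\Phi$ equals the value of $\Phi_1$ with each $\mu(\bar b)$ replaced by $c(\bar b)$.

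The factor $\Phi_2$ contributes $\prod_{\bar b}\lambda(\bar b)^{c(\bar b)}$. For $0\le c\le q-2$ and any function $g$,

$$\mathbb E_{\mu,\lambda}\big[(q-1)\lambda^{c-\mu}g(\mu)\big]=g(c).$$

Applying this independently for every $\bar b$ shows that the value is preserved.

Now suppose the new model has an obstruction. Delete its instances of $\Phi_3$, which have only one atom. For each $H$-orbit of tuples $\bar b$ on which $\theta$ occurs, choose an instance $\Psi_{\bar b}$ of $\Phi$ that extends $\bar b$ by new constants. Composing with elements of $H$ gives an instance with the same literals and registers over every tuple of the orbit.

Complete each instance of $\Phi_1$ or $\Phi_2$ over $\bar b$ to an instance of $\Phi$, using the constants of $\Psi_{\bar b}$ on the missing branches. At least one branch is missing. So the completed instance shares with $\Psi_{\bar b}$ an atom $B$ whose arguments are those of $\bar b$ and one or more new constants. Add $\Psi_{\bar b}$ to the family whenever $\bar b$ contains $x$ and $x'$. Each use of $\theta(\bar b)$ can now be replaced:

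- An adjacency through $\theta(\bar b)$ becomes a path through $\Psi_{\bar b}$.
- A witness $\theta(\bar b)$ becomes the witness $B$.
- Suppose $\theta(\bar b)$ gives a fork of the new kind, say with $x\in\bar b$ and $x'\notin\bar b$. Let $y$ be a new constant of $B$. A maximal atom containing $x'$ contains $\bar b$ but not $y$. This atom and $B$ witness an ordinary fork.

Every added literal involves new constants and belongs to the corresponding $\Psi_{\bar b}$, so no conflict of signs is created. Thus the old model has an obstruction. ∎

The new factors have fewer variables than $\Phi$, and the arity of $\theta$ is smaller than that of an existing atom. So repeated splitting makes all factors guarded without increasing the maximum arity.

Our second rule lowers this arity. Suppose all factors are guarded, and let $r\ge1$ be the largest number of variables in a factor. Call the atoms of arity $r$ *top* atoms and the others *lower* atoms. We fix the values of the lower ground atoms and average over the top ones.

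A *placement* is a factor with $r$ variables together with a bijection of its variables to $\{1,\dots,r\}$. The symmetric group $S_r$ acts freely on placements, and on top atoms over $\{1,\dots,r\}$. Two placements are *neighbors* if they share a top atom. A placement $t$ is *active* at $\bar a\in D^r$ if $\bar a$ has the right sorts, is fixed by the group $H_t$ of $t$, and satisfies the lower literals of $t$.

Consider the pairs $(\bar a,T)$ in which $T$ is a connected component of the placements active at $\bar a$. Two pairs of a tuple and a top atom denote the same ground atom exactly when they lie in one $S_r$-orbit. The same holds for placements and groundings of factors. The active groundings therefore split into groups with disjoint ground top atoms, one group for each $S_r$-orbit of pairs $(\bar a,T)$.

Let $H$ be the stabilizer of such a pair. The average of its group is obtained by identifying the top atoms of $T$ that lie in one $H$-orbit, keeping one placement from each $H$-orbit of $T$, and averaging over the resulting constant number of top atoms. It is given by a table $z_{T,H}$, indexed by the values of the lower register atoms of $T$ at $\bar a$.

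In an extension of constant degree, choose an $r!$-th root $\rho(z)$ of each $z\in\mathbb F$. The orbit of the pair has $r!/|H|$ members, so the average over all top atoms is

$$\prod_{(\bar a,T)}\rho(z_{T,H})^{|H|}.\tag{1}$$

We may assume that no entry of these tables is zero. Indeed, replacing every $z_{T,H}$ by $z_{T,H}+\varepsilon$ makes the value of the model a polynomial in $\varepsilon$ of degree $O(|D|^r)$. After enlarging $\mathbb F$, we can interpolate it from values of $\varepsilon$ for which no entry vanishes.

Let $G_T$ be the stabilizer of $T$ in $S_r$. Write $a_t$ for the indicator that $t$ is active at $\bar a$, and $e_h$ for the indicator that $h$ fixes $\bar a$. For connected $T$ and $H\le G_T$, the indicator that $(\bar a,T)$ occurs in (1) with stabilizer $H$ is

$$\prod_{t\in T}a_t\prod_{\substack{t\notin T\\ t\text{ has a neighbor in }T}}(1-a_t)\ \prod_{h\in H}e_h\prod_{h\in G_T\setminus H}(1-e_h).\tag{2}$$

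Expand (2) into signed monomials. Each monomial says that all placements in a connected set $T'\supseteq T$ are active, and that $\bar a$ is fixed by some $L\subseteq G_T$. Let $H''$ be generated by $L$ and the groups $H_t$ with $t\in T'$. Put $T''=H''T'$.

**Rule E (Elimination Rule)** *Remove all factors with $r$ variables. For each $T$, $H$ and monomial of (2), add a factor with the lower literals and lower register atoms of $T''$, the group $H''$, and the table $\rho(z_{T,H})^{\pm|H|}$, where the sign is that of the monomial. Omit this factor if the sorts or the lower literals in $T''$ conflict.*

**Lemma 4.3** *Rule E preserves the value and the safety of a model.*

*Proof.* If $H''$ fixes $\bar a$, then it permutes the placements active at $\bar a$. So a monomial equals one exactly when $\bar a$ is fixed by $H''$, has the sorts required by $T''$, and satisfies the lower literals of $T''$. The product of the new factors is therefore (1).

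The set $T''$ is connected. To see this, note that each generator $g$ of $H''$ maps $T'$ to a set that meets or neighbors $T'$. If $g\in L$, it preserves $T$. If $g\in H_t$, then $gt$ has the same atoms as $t$.

Given an obstruction of the new model, replace each instance of a new factor by the instances of the members of $T''$ on the same constants. These are connected through atoms that contain all those constants, and they include every atom of the replaced instance. Hence connectivity and forks are preserved. The only additional atoms are top atoms. They contain $x$ and $x'$, so their signs do not matter. Thus the old model has an obstruction. ∎

With both rules in place, we obtain the upper bound.

**Theorem 4.4** *If a finite set $\Gamma$ of plain features has no obstruction, then $\mathrm{GF}(P)$ is computable in polynomial time for every fixed program $P$ over $\Gamma$.*

*Proof.* Apply Rule S until all factors are guarded, apply Rule E, and repeat. The model stays safe, so by Lemma 4.1 the process never gets stuck. Each round lowers the maximum arity. After at most $v$ rounds only nullary atoms remain, and we average over them directly.

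The numbers of factors and atoms are bounded in terms of $P$. Hence all fields, register ranges and tables have size polynomial in $p$, and roots can be found by search. In each round, interpolation in $\varepsilon$ multiplies the number of models by a polynomial. ∎

Adding features with one literal never creates an obstruction. By extracting their top coefficients, we can impose any evidence that is constant on products of sorts. So Theorem 4.4 also gives marginals of ground atoms under arbitrary unary evidence.

### 4.3 Examples

Features with two variables have no forks. This covers the asthma and smokers network of [5].

In the first row of Table 1, forks lead only from $Y$ to $X$ and $Z$, and from $U$ to the other variables. No two of them are opposite, so the feature is tractable. It is connected, and it has no unary atom, no variable common to all atoms, and no two variables that always occur together. Hence none of the rules of [5] applies.

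In the last two rows, the only opposite forks lead from $Z$ to $X$ in the first feature and from $X$ to $Z$ in the second. Instances connected through this pair share their $R$-atom, and therefore their $S$-atom. This gives an obstruction exactly when the two signs of $S$ agree.

## 5 Hardness of the Remaining Features

We first prove hardness for a problem about 0/1 matrices. We then show that every obstruction can simulate it.

### 5.1 Matrices with Prescribed Moments

A *layout* is a fixed simple bipartite graph, whose nodes are called *row classes* and *column classes*. Each class has a fixed number of *labels* and of *forms*. The input gives, in unary, the size of each class and the integer coefficients and *target* of each form.

A *configuration* chooses a 0/1 matrix indexed by $I\times J$ for every edge $(I,J)$, and a nonnegative integer for each label of each element. The *degrees* of an element are its sums in the incident matrices. A form $\ell$ of a class is an affine function of the degrees and labels of an element. A configuration is *valid* if, for every form, the sum $S_\ell=\sum_e\ell(e)^2$ over its class equals the target.

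A target of zero imposes a linear equation on each element. We only use inputs in which these equations bound all labels polynomially. Using both $\ell$ and $\ell+1$, we can prescribe $\sum\ell$ and $\sum\ell^2$.

We can also define quotients and comparisons by adding uniquely determined labels. The equations $\ell=La+u$ and $u+u'=L-1$ define $a=\lfloor\ell/L\rfloor$ for $\ell\ge0$. If $|\ell|<L$, applying this to $\ell+L$ defines the truth value of $\ell\ge0$. Boolean connectives are again linear inequalities on truth values. So we can impose any fixed Boolean combination of linear inequalities on each element.

A multiset $C$ of $kn$ integers in $[0,n-1]$ is *balanced* if it has the same sum and sum of squares as $k$ copies of $\{0,\dots,n-1\}$. For $0\le t<n$, let $C^*_t$ be the number of its members that are at least $n-t$. For a multiset $S$ with members $s_0\le\dots\le s_{n-1}$ in $[0,n-1]$, put

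$$\operatorname{dev}(S)=\sum_t(s_t-t)^2.$$

**Lemma 5.1**

1. *$\operatorname{dev}(S)=\sum_t(S^*_t-t)^2$.*
2. *Suppose an $n\times kn$ 0/1 matrix has row sums $ks_0,\dots,ks_{n-1}$ and column sums $C$, where $S$ and $C$ are balanced. Then*
$$\operatorname{dev}(S)\le\frac4{k^2}\sum_t(C^*_t-kt)^2.$$
3. *If $s_t=t$ for all $t$ and $C$ consists of $k$ copies of $S$, there is exactly one matrix with these sums.*

*Proof.* (1) Give the cell $(t,u)\in[0,n-1]^2$ the weight $|2(t+u-n)+1|$. Consider the symmetric difference of the regions $t+s_u\ge n$ and $t+u\ge n$. For fixed $u$ it has $|s_u-u|$ cells, of weights $1,3,5,\dots$. For fixed $t$ it has $|S_t^*-t|$ cells, again of weights $1,3,5,\dots$. Both sides of the identity equal its total weight.

(2) Move the ones of every column to the last rows. Row $t$ then has $C_t^*$ ones. Since the $s_t$ are nondecreasing,

$$k\sum_ts_t^2\le\sum_tC_t^*s_t.\tag{3}$$

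Put $\delta_t=C_t^*-kt$. The sum $\sum_t tC_t^*=\sum_{c\in C}\big(c(n-1)-\binom c2\big)$ depends only on the first two moments of $C$. As $C$ is balanced, $\sum_t t\delta_t=0$. Using $\sum s_t^2=\sum t^2$ and (3), we get

$$\frac k2\operatorname{dev}(S)=k\sum_t s_t(s_t-t)\le\sum_t\delta_t(s_t-t)\le\|\delta\|_2\sqrt{\operatorname{dev}(S)}.$$

(3) Here $C_t^*=kt$, so the matrix with all ones in the last rows has the right sums. Equality holds in (3) and the $s_t$ are strictly increasing, so there is no other such matrix. ∎

For $k=1$ the lemma gives $\operatorname{dev}(S)\le4\operatorname{dev}(C)$, and rows and columns may be exchanged. For large $k$ it shrinks the deviation. Our plan is to feed this contraction back into itself.

**Lemma 5.2** *For some layout, counting valid configurations is #P₁-hard.*

*Proof.* All classes have size $n$. Let $k=17$. Take row classes $T,T'$ and column classes $U_j,U'_j$ for $0\le j<k$. Each element has a label in $[0,n-1]$, called its *value*, and the values of each class must be balanced. We impose the following conditions, and the same conditions with primed and unprimed classes exchanged.

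- In the matrix between $T$ and $U_j$, the degree of every element equals its value.
- In the matrix between $T'$ and $U_j$, a column of value $s$ has degree $\lfloor(s+jn)/k\rfloor$. These degrees must have the sum and sum of squares that they would have if the values were $0,\dots,n-1$.
- A row of $T'$ of value $s$ has total degree $ks$ into $U_0,\dots,U_{k-1}$.

The first condition gives $\operatorname{dev}(U_j)\le4\operatorname{dev}(T)$. The $kn$ degrees in the second condition form a balanced multiset $C$, and $C_t^*$ counts the columns with $s+jn\ge k(n-t)$.

Write $k(n-t)=jn+u$ with $0\le u<n$. Then $C_t^*-kt$ is zero if $u=0$, and equals $(U_j)^*_{n-u}-(n-u)$ otherwise. Different $t$ give different pairs $(j,u)$. By Lemma 5.1,

$$\operatorname{dev}(T')\le\frac4{k^2}\sum_j\operatorname{dev}(U_j)\le\frac{16}{17}\operatorname{dev}(T).$$

The same holds with $T$ and $T'$ exchanged, so all deviations vanish. Thus the values of every class are a permutation of $0,\dots,n-1$. Conversely, every choice of such permutations determines the matrices uniquely.

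Now add a row class $X$ and column classes $V_0,\dots,V_3$ with balanced values. Join each $V_h$ to $T$ as in the first condition. Join it also to $X$, with column degrees equal to values. Let $a_h$ be the degree of an element of $X$ into $V_h$, and require the $a_h$ to be balanced for each $h$. By Lemma 5.1, each coordinate $a_h$ is a permutation of $0,\dots,n-1$, and the matrices are again determined.

It remains to encode a computation. Fix a machine for a #P₁-complete function. By the standard tableau construction, its accepting paths on input $1^N$ correspond bijectively to the tilings $f:\mathbb Z_m^2\to\{0,\dots,d-1\}$ in which every triple $(f(i,j),f(i+1,j),f(i,j+1))$ is allowed. Here $d$ is fixed and $m$ is polynomial in $N$. The allowed triples depend on $i,j$ only through comparisons with $0$, $N$ and $m-1$.

Set $n=dm^2$ and identify $(i,j,a)$ with $(im+j)d+a$. Require the tuple $(a_0,\dots,a_3)$ of each element of $X$ to have one of two shapes:

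- $\big((i,j,0),(i,j,a),(i+1,j,b),(i,j+1,c)\big)$, where $(a,b,c)$ is allowed at $(i,j)$;
- $\big((i,j,e),w,w,w\big)$, where $e\ne0$ and $w$ is arbitrary.

This condition is expressible by quotients and comparisons. Coordinate $0$ forces exactly one tuple of the first shape for each $(i,j)$. Their entries in coordinate $1$ form the graph of a function $f$.

The tuples of the second shape use the complement of this graph in each of the coordinates $1,2,3$. So the tuples of the first shape use the graph itself in coordinates $2$ and $3$. This says that $b=f(i+1,j)$ and $c=f(i,j+1)$, so $f$ is a tiling. Each tiling arises from exactly $(n!)^{41}((d-1)m^2)!$ valid configurations. ∎

### 5.2 Noisy Matrices

In an obstruction, the two forks may look at different, correlated events. To allow for this, fix a rational $2\times2$ matrix $W$ indexed by $\{0,1\}$.

In the *$W$-problem* for a layout, every edge carries two matrices $Q,Q'$. Row degrees are read in $Q$ and column degrees in $Q'$. Each position $(i,j)$ has weight $W(Q_{ij},Q'_{ij})$. A label with value $u$ has weight $\lambda^u/u!$, where the rational number $\lambda$ is fixed for each label of the layout. The task is to sum the products of these weights over all valid configurations.

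**Lemma 5.3** *For every nonsingular $W$, the $W$-problem is #P₁-hard for some layout.*

*Proof.* First allow label weights $\lambda^u(u!)^\epsilon$ with $\epsilon\in\{-1,0,1\}$. Start from the layout of Lemma 5.2, and give its labels weight one.

For each column of each matrix, with degree $c$ in $Q'$, add four labels $u_{ba}$, where $a,b\in\{0,1\}$. Give them the weights $W^{-1}(b,a)^{u_{ba}}/u_{ba}!$ and impose

$$u_{10}+u_{11}=c,\qquad u_{00}+u_{01}=n-c.$$

Add two more labels, equal to $c$ and $n-c$, with weights $c!$ and $(n-c)!$. In the old forms, replace the column degree by $u_{01}+u_{11}$.

Summing over these labels is the same as summing over a third matrix $Q''$ with weight $\prod W^{-1}(Q'_{ij},Q''_{ij})$, and reading the column degrees in $Q''$. The sum over $Q'$ is then one if $Q''=Q$ and zero otherwise. So the total is the count of Lemma 5.2.

It remains to make every $\epsilon$ equal to $-1$. Let $p$ be an odd prime larger than all label values and all fixed denominators. By Wilson's theorem,

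$$u!\equiv-\frac{(-1)^{u'}}{u'!}\pmod p\qquad\text{when }u+u'=p-1.$$

Give each label $u$ the weight $\lambda^u/u!$ and $\epsilon+1$ such companions $u'$, each of weight $(-1)^{u'}/u'!$. The resulting $W$-problem gives the count modulo $p$, up to a known sign. Polynomially many primes of polynomial size determine the count. ∎

### 5.3 From an Obstruction to a Program

The following lemma shows that a correlation survives along a path of instances.

**Lemma 5.4** *Let $E_1,\dots,E_s$, with $s\ge2$, be satisfiable conjunctions of literals over independent fair bits. Suppose two of them share an atom exactly when they are consecutive. Put $w=\prod_{1<i<s}(1+E_i)$. Then the matrix $\big(\mathbb E[E_1^a\,w\,E_s^b]\big)_{a,b\in\{0,1\}}$ is nonsingular.*

*Proof.* Let $p_i=\mathbb E[E_i]$ and $\rho_i=\mathbb E[E_iE_{i+1}]/(p_ip_{i+1})$. Each $\rho_i$ is zero or at least two. An atom occurs in at most two conjunctions, and these are consecutive. So for $\sigma\in\{0,1\}^s$,

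$$\mathbb E\prod_iE_i^{\sigma_i}=\prod_ip_i^{\sigma_i}\prod_{i<s}\rho_i^{\sigma_i\sigma_{i+1}}.$$

Summing over the inner $\sigma_i$ expresses our matrix as an alternating product of the matrices $\begin{pmatrix}1&0\\0&p_i\end{pmatrix}$ and $\begin{pmatrix}1&1\\1&\rho_i\end{pmatrix}$. All of these are nonsingular. ∎

**Theorem 5.5** *If a finite set $\Gamma$ of plain features has an obstruction, then $\mathrm{GF}(P)$ is #P₁-hard for some fixed program $P$ over $\Gamma$.*

*Proof.* We reduce from Lemma 5.3.

**Normalizing the obstruction.** In the fork from $x$ to $x'$, choose a shortest path $g_1,\dots,g_s$ from an instance with a witness of the first kind to an instance with a witness of the second kind. Choose $h_1,\dots,h_{s'}$ in the other fork in the same way. Choose a path $m_1,\dots,m_r$ from $g_s$ to $h_{s'}$ in the obstruction.

Now, in the $g_i$ only, replace the third constant of the fork by a new constant $y$. In the $h_i$ only, replace the third constant by a new constant $z$. The atoms of these instances are of four types:

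- *triple* atoms contain $\{x,x',y\}$ or $\{x,x',z\}$;
- *cell* atoms contain $x$ and $x'$, but neither $y$ nor $z$;
- *side* atoms contain $x,y$ but not $x'$, or $x',z$ but not $x$;
- *passive* atoms contain none of the pairs $\{x,x'\}$, $\{x,y\}$, $\{x',z\}$.

Each passive atom occurs with only one sign. By minimality, among the $g_i$ only $g_1$ has side atoms, only $g_s$ has cell atoms, and only consecutive members share triple atoms.

Let $A$ be the conjunction of the side literals of $g_1$, and $Q$ that of the cell literals of $g_s$. Let $Q'$ be the conjunction of the cell literals of $h_{s'}$. All three are nonempty and satisfiable.

We make copies of these instances by assigning sorts to their constants. Each sort stands for just one constant. Every constant other than $x,x',y,z$ has one fixed singleton sort.

**Pinning.** Suppose sorts are assigned to a subset $X$ of the constants of an instance. We can force all its literals inside $X$ to hold on those sorts. Add a copy in which the remaining constants receive new singleton sorts, and extract the coefficient for which every grounding is true. The atoms on the new sorts occur nowhere else, so they contribute a known nonzero factor.

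We pin every passive literal of every gadget below, taking $X$ to be the constants of that literal. All atoms inside such an $X$ are passive, so these requirements are consistent.

**The edge gadget.** In the sequence formed by $Q$, the cell parts of $m_1,\dots,m_r$, and $Q'$, consecutive conjunctions share an atom. Pass to a shortest subsequence from $Q$ to $Q'$ with this property.

For sorts $I,J$, add copies of the instances that give its inner members, with $x\mapsto I$, $x'\mapsto J$ and weight $2$. For each position $(i,j)$, average over its cell atoms. The event $Q=a$, $Q'=b$ then receives a weight $W(a,b)$. The matrix $W$ differs from the matrix of Lemma 5.4 by invertible row and column operations, so it is nonsingular. Fix a layout whose $W$-problem is hard.

**The fork gadget.** For sorts $I,J,Y$, let $G(I,J,Y)$ consist of copies of $g_1,\dots,g_s$ with $(x,x',y)\mapsto(I,J,Y)$. Give $g_1$ the weight $1+t$, where $t$ is a positive integer, and the other copies the weight $2$.

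Different elements of $I\times J\times Y$ have disjoint triple atoms. Averaging over these gives each element a weight $\kappa_{ab}$, where $a$ and $b$ are its values of $A$ and $Q$. If $E_i$ is the triple part of $g_i$, then

$$\kappa_{ab}=\begin{cases}1+t\,ab\,\mathbb E[E_1]&\text{if }s=1,\\[2pt] \mathbb E\big[(1+taE_1)\prod_{1<i<s}(1+E_i)\,(1+bE_s)\big]&\text{if }s\ge2.\end{cases}$$

Write $\kappa_{ab}=\kappa_{00}\,\beta^a\beta'^b\gamma^{ab}$. The determinant of $\kappa$ is a nonzero multiple of $t$, directly if $s=1$ and by Lemma 5.4 otherwise. Hence $\gamma$ is a nonconstant fractional linear function of $t$, and distinct $t$ give distinct $\gamma$.

The same gadget lets us vary the weights of $A$ and $Q$ separately.

- Take a new singleton sort $J_0$, and pin $Q$ on $I\times J_0$ using all constants of $g_s$ except $y$. Then $G(I,J_0,Y)$ weights each true $A$ on $I\times Y$ by $\kappa_{11}/\kappa_{01}$, which strictly increases with $t$.
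- Take a new singleton sort $Y_0$, and pin $A$ on $I\times Y_0$ using all constants of $g_1$ except $x'$. Then $G(I,J,Y_0)$ weights each true $Q$ on $I\times J$ by $\beta'\gamma$, where $\beta'$ does not depend on $t$.

**The program.** Take one sort for each class of the layout, and one edge gadget for each edge. For every row class $I$, do the following.

- For each label $u$, add a sort $J_u$ that stands for $x'$. The label of a row will be its $Q$-degree into $J_u$.
- For each form $\ell$, add a sort $Y_\ell$ of size $N_\ell$ that stands for $y$.
- Add $G(I,J,Y_\ell)$ for every $\ell$ and every $J$ that is an adjacent class or one of the $J_u$.
- Add the gadgets that vary the weight of $A$ on each $I\times Y_\ell$ and of $Q$ on each $I\times J$.

Treat the column classes symmetrically, using the $h_i$. This defines the fixed program $P$.

Let $r_J(e)$ be the degree of an element $e$ into $J$. Average over the side atoms. Up to a known nonzero factor, we obtain

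$$\Psi=\sum\ \prod W(Q_{ij},Q'_{ij})\ \prod_e\Big[\prod_J\tau_J^{r_J(e)}\prod_\ell\Big(1+\sigma_\ell\prod_J\gamma_{\ell,J}^{r_J(e)}\Big)^{N_\ell}\Big].\tag{4}$$

The sum is over the matrices $Q,Q'$ on the edges and the matrices into the label sorts. The element $e$ ranges over all classes, and each class has its own parameters $\tau,\sigma,\gamma$.

Each $\gamma$ can be given as many distinct values as we like, independently of the others. For every such choice, the same is true of the $\sigma$ and $\tau$. So interpolation recovers the polynomial $\Psi$ from an oracle for $\mathrm{GF}(P)$.

**Imposing the targets.** Write $\ell=c_\ell+\sum_Jc_{\ell,J}r_J$. Substitute the formal power series

$$\gamma_{\ell,J}=\exp(2c_{\ell,J}t_\ell),\quad\sigma_\ell=\exp(2c_\ell t_\ell),\quad\tau_J=\eta_J\exp\Big(-\sum_\ell N_\ell c_{\ell,J}t_\ell\Big).$$

Here $\eta_J$ is an indeterminate for a label sort and equals one otherwise. Up to a known invertible factor, the bracket in (4) becomes

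$$\prod_J\eta_J^{r_J(e)}\prod_\ell\cosh\big(t_\ell\,\ell(e)\big)^{N_\ell}.$$

Now

$$\prod_e\cosh\big(t\,\ell(e)\big)^N=\exp\Big(N\big(t^2S_\ell/2+O(t^4)\big)\Big).$$

The coefficient of $t^{2U}$ in this series is a polynomial in $N$ of degree at most $U$. Its coefficient of $N^U$ is $(S_\ell/2)^U/U!$.

By varying the sizes $N_\ell$, we therefore obtain the weighted sums of $\prod_\ell S_\ell^{U_\ell}$ for all polynomially bounded exponents. Each $S_\ell$ is a polynomially bounded integer. Solving Vandermonde systems isolates the configurations in which every $S_\ell$ equals its target.

**Correcting the label weights.** We now have the sum over valid configurations, except that a label with value $u$ has weight $\binom{M}{u}\eta^u$, where $M$ is the size of its sort. The coefficient of $\eta^U$ is a polynomial in $M$ of degree at most $U$. Taking its coefficient of $M^U$ replaces each $\binom Mu$ by $1/u!$.

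Do this for all labels by interpolation, multiply by $\lambda^U$, and sum over the polynomially many relevant $U$. The result is the answer to the $W$-problem. Every interpolation in the proof involves a constant number of variables and polynomial degrees, so the reduction runs in polynomial time. ∎

The negation of the transitivity clause has the instance $F(x,y)\wedge F(y,x')\wedge\neg F(x,x')$, which is an obstruction. So some fixed MLN that consists only of weighted copies of transitivity, over sub-domains, has a #P₁-hard generating function.

### 5.4 Typed Programs

A program is *typed* if each argument position of a predicate always carries the same sort, and the variables of each feature have pairwise different sorts. Such a program can simulate its own copies through the choice of its domain sizes.

**Theorem 5.6** *Let $P$ be a typed program with plain features. Then $\mathrm{GF}(P)$ is computable in polynomial time if its features have no obstruction, and is #P₁-hard otherwise.*

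*Proof.* The first claim is Theorem 4.4. For the second, take the hard program of Theorem 5.5 and call its sorts *colors*. Make a separate copy of every color for each sort of $P$, and let each variable use the copy for its sort in $P$. Argument positions have fixed sorts, so this only renames ground atoms.

Let $P^*$ have one copy $f_{\bar c}$ of each feature $f$ of $P$ for every choice $\bar c$ of colors of the right sorts. The hard generating function is a specialization of $F_{P^*}$. In the rest of the proof, worlds consist only of well-sorted atoms.

Number the colors $0,1,2,\dots$. Let $p$ be a prime larger than the number of groundings of every $f_{\bar c}$. Replace each element of color $c$ by a cluster of $p^{2^c}$ elements, and use the resulting sets as the sorts of $P$. Their sizes are polynomial in $p$.

Rotating the clusters independently defines an action of a $p$-group on the worlds of $P$. It preserves all the counts $N(f,\omega)$. Hence the number of worlds with given counts is congruent modulo $p$ to the number of fixed worlds with those counts.

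The arguments of an atom lie in different clusters. So the fixed worlds correspond exactly to the worlds $\omega^*$ of $P^*$, and

$$N(f,\omega)=\sum_{\bar c}p^{\sum_{c\in\bar c}2^c}\,N(f_{\bar c},\omega^*).$$

The variables of $f$ have different sorts, so different choices $\bar c$ give different exponents. The numbers $N(f_{\bar c},\omega^*)$ are therefore base-$p$ digits of $N(f,\omega)$. Thus $F_P$ determines, modulo $p$, the number of worlds of $P^*$ with any given counts. Chinese remaindering completes the reduction. ∎

**Corollary 5.7** *Let $f$ be a plain feature without self-joins, with a separate sort for each variable. If one instance of $f$ is an obstruction by itself, then the generating function of $f$ is #P₁-hard. Otherwise it is computable in polynomial time.*

*Proof.* Two instances of $f$ that share an atom agree on the variables of that atom. So throughout an obstruction the same variables stand for $x$ and $x'$, and throughout each fork the same variable stands for its third constant. All four witnesses can therefore be found in one instance. Apply Theorem 5.6. ∎

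## 6 Conclusion and Future Work

We have shown that, unless #P₁ ⊆ FP, a finite set of plain features keeps every counting program built from it tractable exactly when it has no obstruction. Two rules suffice for all these sets, and the same criterion classifies individual typed programs.

Three questions remain. First, equality and repeated variables make the diagonal of a relation visible, and our criterion does not account for this. Second, for an untyped program with an obstruction, we prove hardness only after copying its features. This does not settle a single transitivity clause on a single domain. Third, our lower bounds let the weights vary, and a hard program may become easy at particular weights.
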